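# A Short Proof of the Error Formulae for Frequency Polygons and Average Shifted Histograms in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hjort (1986) found the integrated mean squared error of the generalized frequency polygon of an average shifted histogram in $d$ dimensions, together with a bound for its integrated mean absolute deviation plus integrated absolute bias. We give a short, self-contained proof for densities with three continuous derivatives, assumed square integrable for the first result. All constants are recovered, as are the remainder orders when the numbers of shifts are fixed. The second result is obtained without Hjort's integrability conditions, over bounded unions of grid cells. Other bounded regions receive a boundary term, and an example shows that some such term is necessary. The uninterpolated average shifted histogram is treated by the same method, with four derivatives for the squared error and at least two shifts in each direction for the absolute error.

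Key words and phrases: frequency polygons, average shifted histograms, linear blend, binned data, integrated mean squared error, integrated mean absolute deviation.

## 1. Introduction.

A histogram can be improved cheaply by interpolating between its midbin values, or by averaging over several positions of its grid. Scott (1985a, 1985b) showed that these devices make it competitive with kernel estimators. Hjort (1986) studied them in arbitrary dimension, using multilinear or *linear blend* interpolation, which Scott (1992) also credits to Terrell. Hjort's Theorem 3 concerns the two devices combined, the generalized frequency polygon of the average shifted histogram (GFP-ASH). It contains his Theorem 1, on the generalized frequency polygon (GFP), as a special case. His Theorem 2 concerns the average shifted histogram (ASH) alone.

Hjort's proof is the only one we know for these statements with their remainders. It expands each bin probability, sums the expansions against the weights, and returns to integrals by way of multinomial covariances, a mean-value theorem and two lemmas on Riemann sums. For the absolute error it also expands a standard deviation and invokes a Berry–Esseen inequality.

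Section 2 proves Theorem 3 of Hjort without expanding any bin probability. The bias is read off from the variance of a sum of four elementary random variables. The leading term of the integrated variance is an exact integral. The absolute deviation is bounded by a reflection and the concavity of the square root. Only two short lemmas are needed, and both are proved in the Appendix. A third, optional lemma removes Hjort's integrability conditions. Section 3 adds the ASH. Section 4 explains two qualifications that the original statements require, concerning regions that cut through cells and numbers of shifts that grow.

Our starting point is that the GFP-ASH is a triangular kernel estimator applied to rounded data. This connection is known; see Scott (1985b), Scott and Sheather (1985) and Jones (1989), and, for later work on binned estimators, Hall and Wand (1996) and Holmström (2000). Hjort (1986, Section 5.1) mentions a proof through explicit kernels as a possibility, without carrying it out. Replacing a periodic error by its average is also the theme of the univariate Fourier analysis of Blu and Unser (1999, 2004).

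Let $X_1,\dots,X_n$ be independent with a density $f$ that has continuous derivatives up to order three on $\mathbb R^d$. We write $\dot f_i$ and $\ddot f_{ij}$ for partial derivatives, $D^kf$ for the array of those of order $k$, and $|\cdot|$ for the Euclidean norm. Choose window widths $h=(h_1,\dots,h_d)$ with $|h|\le1$ and positive integers $m_1,\dots,m_d$, and put

$$\delta_i=h_i/m_i,\qquad H=h_1\cdots h_d .$$

After a translation, the *nodes* are the points $(k_1\delta_1,\dots,k_d\delta_d)$, $k\in\mathbb Z^d$. A half-open box with sides $\delta_1,\dots,\delta_d$ is a *bin* if its centre is a node, and a *cell* if its corners are nodes. The centre of the bin containing $y$ is $[y]$.

For an estimator $\hat f$, let $\mathrm{bias}=E\hat f-f$ and $\mathrm{mad}=E|\hat f-E\hat f|$. The criteria are

$$\mathrm{IMSE}=\int_{\mathbb R^d}(\mathrm{Var}\,\hat f+\mathrm{bias}^2)\,dx,\qquad \mathrm{IMAD}+\mathrm{IAB}=\int_R(\mathrm{mad}+|\mathrm{bias}|)\,dx,$$

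where $R$ is a measurable subset of a fixed closed ball $B$. Constants in $O(\cdot)$ depend only on $d$, $f$ and $B$.

## 2. Generalized Frequency Polygons of Average Shifted Histograms.

Let $\Lambda(t)=\max(1-|t|,0)$. In direction $i$, two bins that are $j$ steps apart share a window in a fraction $\Lambda(j/m_i)$ of the $m_i$ shifted histograms. The value of the ASH at a node $x$ is therefore

$$\hat f(x)=\frac1n\sum_{s=1}^nK(x,X_s),\qquad K(x,y)=\prod_{i=1}^d\frac1{h_i}\Lambda\Big(\frac{x_i-[y]_i}{h_i}\Big).\tag{2.1}$$

The GFP-ASH interpolates these values multilinearly on each cell. But $K(\cdot,y)$ is already multilinear on each cell, since the kinks of its $i$th factor lie at multiples of $\delta_i$. Hence (2.1) is the GFP-ASH at every $x$. The GFP is the case $m_1=\dots=m_d=1$. Note that

$$0\le K(x,x+z)\le H^{-1}1_Q(z),\qquad Q=\prod_i[-2h_i,2h_i].\tag{2.2}$$

Call a function *periodic* if it has period $\delta_i$ in $x_i$ for every $i$, and denote its mean over a cell by a bar. For bounded periodic $w$ and a union $R$ of cells, possibly $\mathbb R^d$, Lemma A.1 gives

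$$\Big|\int_R(w-\bar w)g\,dx\Big|\le\sup|w|\,\sum_i\delta_i\int_R|\dot g_i|\,dx.\tag{2.3}$$

In Sections 2.1–2.3, $R\subset B$ is a union of cells. Statements about integrals over $\mathbb R^d$ assume that $f$, $Df$, $D^2f$ and $D^3f$ are square integrable.

### 2.1. Bias of the GFP-ASH.

Take $d=1$ and $x=\delta(k+u)$, with $k$ an integer and $0\le u<1$. Let $N,N'$ be uniform on $\{1,\dots,m\}$, let $U$ be uniform on $(-\frac12,\frac12)$, and let $\varepsilon$ be Bernoulli with mean $u$, all independent. Since $P(N-N'=j)=\Lambda(j/m)/m$, the function $K(\delta k,\cdot)$ is the density of $\delta(k+N-N'+U)$. By linear interpolation, $K(x,\cdot)$ is the density of

$$\delta(k+\varepsilon+N-N'+U).$$

This variable has mean $x$ and variance $\delta^2\{u(1-u)+\frac16(m^2-1)+\frac1{12}\}$.

For general $d$, let $u_i$ be the fractional part of $x_i/\delta_i$. Then $K(x,\cdot)$ is the density of a vector with mean $x$ and independent coordinates of variances $2b_i(x)$, where

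$$b_i(x)=\tfrac1{12}h_i^2-\tfrac1{24}\delta_i^2+\tfrac12\delta_i^2u_i(1-u_i).$$

Taylor's formula at $x$ and (2.2) now give

$$\mathrm{bias}(x)=\sum_ib_i(x)\ddot f_{ii}(x)+r(x),\qquad |r(x)|\le\frac1H\int_Q\int_0^1|z|^3\,|D^3f(x+tz)|\,dt\,dz.\tag{2.4}$$

Since $Q$ has volume $4^dH$, we have $r=O(|h|^3)$ uniformly on $B$, and $\|r\|_2=O(|h|^3)$ by Minkowski's inequality.

Under the uniform distribution on a cell, the variables $u_i(1-u_i)$ are independent with mean $1/6$ and variance $1/180$. Thus

$$\bar b_i=\beta_i:=\frac{h_i^2}{12}\Big(1+\frac1{2m_i^2}\Big),\qquad \overline{b_ib_j}=\beta_i\beta_j+1_{\{i=j\}}\frac{\delta_i^4}{720}.\tag{2.5}$$

Square (2.4), integrate, and apply (2.3) with $w=b_ib_j$ and $g=\ddot f_{ii}\ddot f_{jj}$. Both $g$ and its gradient are integrable by the Cauchy–Schwarz inequality, so

$$\int\mathrm{bias}^2dx=\int\Big(\sum_i\beta_i\ddot f_{ii}\Big)^2dx+\sum_i\frac{\delta_i^4}{720}\int(\ddot f_{ii})^2dx+O(|h|^5).\tag{2.6}$$

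Taking instead $w=b_i$ and $g=|\ddot f_{ii}|$, which is Lipschitz on $B$, gives

$$\mathrm{IAB}\le\sum_i\beta_i\int_R|\ddot f_{ii}|\,dx+O(|h|^3).\tag{2.7}$$

### 2.2. Variance of the GFP-ASH.

By independence,

$$n\,\mathrm{Var}\,\hat f(x)=\int K(x,y)^2f(y)\,dy-\{E\hat f(x)\}^2.\tag{2.8}$$

As $\int\Lambda^2=\frac23$, we have $\int K(x,y)^2dx=(\frac23)^d/H$ for every $y$. Also $\|E\hat f-f\|_2=O(|h|^2)$ by (2.6). Hence

$$\int\mathrm{Var}\,\hat f\,dx=\Big(\frac23\Big)^d\frac1{nH}-\frac1n\int f^2dx+O\Big(\frac{|h|^2}n\Big).\tag{2.9}$$

### 2.3. IMAD of the GFP-ASH.

Put

$$S(x)=H\int K(x,z)^2f(z)\,dz,\qquad v(x)=H\int K(x,z)^2dz\le1.$$

The centred summands of $\hat f(x)$ are bounded by $1/(nH)$, and $\mathrm{Var}\,\hat f\le S/(nH)$. Lemma A.2 therefore gives

$$\mathrm{mad}(x)\le\Big(\frac2\pi\Big)^{1/2}\Big(\frac{S(x)}{nH}\Big)^{1/2}+\frac3{2nH}.\tag{2.10}$$

For $d=1$, with $\lambda_j=\Lambda(j/m)$,

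$$\begin{aligned}v&=\frac1m\sum_j\{(1-u)\lambda_j+u\lambda_{j-1}\}^2\\&=\frac1m\sum_j\lambda_j^2-\frac{u(1-u)}m\sum_j(\lambda_j-\lambda_{j-1})^2=\frac{2m^2+1-6u(1-u)}{3m^2}.\end{aligned}$$

In general $v$ is a product of such factors. The mean of $v^{1/2}$ over a cell is thus $J=J(m_1)\cdots J(m_d)$, where

$$J(m)=\int_0^1\Big\{\frac{2m^2+1-6u(1-u)}{3m^2}\Big\}^{1/2}du.\tag{2.11}$$

We claim that

$$\int_RS^{1/2}dx\le J\int_Rf^{1/2}dx+O(|h|^{3/2}).\tag{2.12}$$

This accuracy is enough, because $2|h|^{3/2}(nH)^{-1/2}\le|h|^3+(nH)^{-1}$.

Fix a cell $C\subset R$ with centre $a$, and a point $y\in C$. For a constant $c\ge1$ and all $z$ within distance $3|h|$ of $y$,

$$f(z)\le L(z):=f(y)+(z-y)\cdot Df(y)+c|h|^2|D^2f(y)|+c|h|^3.$$

By (2.2) this covers the support of $K(x,\cdot)$ for every $x$ in the closure of $C$. The reflection $z\mapsto z'=2a-z$ preserves the nodes, so $K(x',z')=K(x,z)$ for almost all $z$. Since $L$ is affine, $L(z)+L(z')=2L(a)$. Hence, for $x\in C$,

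$$S(x)+S(x')=H\int K(x,z)^2\{f(z)+f(z')\}\,dz\le2v(x)L(a).$$

In particular $L(a)\ge0$, and concavity gives $\frac12\{S(x)^{1/2}+S(x')^{1/2}\}\le v(x)^{1/2}L(a)^{1/2}$. Average this over $x\in C$. With $g=(f+c|h|^3)^{1/2}>0$, the inequality $(g^2+t)^{1/2}\le g+t/(2g)$ yields

$$\frac1{\mathrm{vol}(C)}\int_CS^{1/2}dx\le J\,L(a)^{1/2}\le J\Big\{g(y)+(a-y)\cdot Dg(y)+\frac{c|h|^2|D^2f(y)|}{2g(y)}\Big\}.$$

Now integrate over $y\in C$ and sum over the cells of $R$. In the first term, $g\le f^{1/2}+O(|h|^{3/2})$. In the second, $a_i-y_i$ is a periodic function of $y$ with mean zero, so (2.3) bounds the contribution by $O(|h|^2)\int_R|D^2g|$. Since $|D^2g|\le|D^2f|/(2g)+|Df|^2/(4g^3)$, we obtain

$$\int_RS^{1/2}dx\le J\int_Rf^{1/2}dx+O(|h|^{3/2})+O(|h|^2)\int_R\Big(\frac{|D^2f|}g+\frac{|Df|^2}{g^3}\Big)dx.$$

Hjort's Theorem 3 assumes that $|\ddot f_{ij}|/f^{1/2}$ and $|\dot f_i\dot f_j|/f^{3/2}$ are integrable over the region. The last integral is then bounded, and (2.12) follows at once. Without that assumption the integral is still $O(|h|^{-1/2})$, by Lemma A.3, so (2.12) holds in any case.

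**Theorem 1.** *Let the density $f$ have continuous derivatives up to order three on $\mathbb R^d$, let $|h|\le1$, and let $\hat f$ be the GFP-ASH. Define $\beta_i$ and $J(m)$ by (2.5) and (2.11).*

*(a) If $f$ and its derivatives up to order three are square integrable, then*

$$\begin{aligned}\mathrm{IMSE}={}&\Big(\frac23\Big)^d\frac1{nH}-\frac1n\int f^2dx+\int\Big(\sum_i\beta_i\ddot f_{ii}\Big)^2dx\\&+\sum_i\frac{h_i^4}{720\,m_i^4}\int(\ddot f_{ii})^2dx+O\Big(|h|^5+\frac{|h|^2}n\Big).\end{aligned}$$

*(b) Over any union $R\subset B$ of cells,*

$$\begin{aligned}\mathrm{IMAD}+\mathrm{IAB}\le{}&\Big(\frac2\pi\Big)^{1/2}\frac{J(m_1)\cdots J(m_d)}{(nH)^{1/2}}\int_Rf^{1/2}dx\\&+\sum_i\beta_i\int_R|\ddot f_{ii}|\,dx+O\Big(|h|^3+\frac1{nH}\Big).\end{aligned}$$

*For arbitrary measurable $R\subset B$ the same holds with the additional remainder $O(\rho|h|^2+\rho(nH)^{-1/2})$. Here $\rho$ is the volume left when all cells contained in $R$ are removed from it.*

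*The constants in the remainders do not depend on $n$, $h$, the $m_i$ or $R$.*

**Proof:** Part (a) is the sum of (2.6) and (2.9). For a union of cells, (b) follows from (2.7), (2.10) and (2.12). On the leftover part of a general region, use (2.10) with $S=O(1)$, and $\mathrm{bias}=O(|h|^2)$. ∎

**Remark 1.** On multiplying out the square in (a), the coefficients of $\int(\ddot f_{ii})^2$ and of $\int\ddot f_{ii}\ddot f_{jj}$, $i<j$, become

$$\frac{h_i^4}{144}\Big(1+\frac1{m_i^2}+\frac9{20m_i^4}\Big)\quad\text{and}\quad\frac{h_i^2h_j^2}{72}\Big(1+\frac1{2m_i^2}\Big)\Big(1+\frac1{2m_j^2}\Big),$$

as in Hjort's Theorem 3. When all $m_i=1$ they are $\frac{49}{2880}h_i^4$ and $\frac1{32}h_i^2h_j^2$, while $\beta_i=\frac18h_i^2$ and $J(1)=\frac12+\frac1{2\sqrt2}\log(1+\sqrt2)$, as in his Theorem 1. For fixed $m_i$ the displayed remainders are no larger than his, and $|h|^2/n$ improves on his $|h|^2/(nH)$.

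**Remark 2.** If $f$ has compact support contained in $R$, the boundary term can be omitted. Indeed, replacing $R$ by the union of the cells that meet it, and enlarging $B$, leaves the integrals on the right of (b) unchanged.

## 3. Average Shifted Histograms.

The ASH is $\hat f_{\rm ASH}(x)=\hat f([x])$. Its kernel $K_0(x,y)=K([x],y)$ is symmetric and satisfies (2.2). Put

$$\alpha_i=\frac{h_i^2}{12}\Big(1-\frac1{m_i^2}\Big),\qquad v_0=v(0)=\Big(\frac23\Big)^d\prod_i\Big(1+\frac1{2m_i^2}\Big).$$

### 3.1. Bias and variance of the ASH.

Assume here that $f$ and its derivatives up to order four are continuous and square integrable. Let $P$ be the orthogonal projection in $L^2$ that averages a function over each bin. Let $f_*(x)=Ef(x+Z)$, where $Z$ has independent coordinates $\delta_i(N_i-N_i')$ as in Section 2.1. Then $E\hat f_{\rm ASH}=Pf_*$, and by orthogonality

$$\int\mathrm{bias}^2dx=\|f-Pf\|_2^2+\|P(f_*-f)\|_2^2.\tag{3.1}$$

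A variance is half a mean squared difference. Applied within each bin, this gives, for $\phi\in L^2$,

$$\|\phi-P\phi\|_2^2=\frac1{2\delta_1\cdots\delta_d}\int_{\prod_i(-\delta_i,\delta_i)}\int w_t(x)\{\phi(x+t)-\phi(x)\}^2dx\,dt,\tag{3.2}$$

where $w_t(x)=1_{\{[x+t]=[x]\}}$ is periodic with mean $\prod_i\Lambda(t_i/\delta_i)$.

Let $q=\sum_i\alpha_i\ddot f_{ii}$. Since $\mathrm{Var}\,Z_i=2\alpha_i$, Taylor's formula gives $\|f_*-f-q\|_2=O(|h|^3)$. Also $\|q-Pq\|_2=O(|h|^3)$, by (3.2) and the bound $\|\phi(\cdot+t)-\phi\|_2\le|t|\,\|D\phi\|_2$. So the last term in (3.1) is $\int q^2+O(|h|^5)$.

For the first term, let $M$ be convolution with the uniform distribution on the bin centred at zero. This operator is symmetric, commutes with differentiation, and annihilates $w_t-\bar w_t$. It also satisfies $\|(I-M)G\|_1\le|h|\,\|DG\|_1$. Therefore

$$\int(w_t-\bar w_t)G\,dx=\int(w_t-\bar w_t)(I-M)^3G\,dx=O(|h|^3\|D^3G\|_1).$$

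For $G=\{f(\cdot+t)-f\}^2$, Leibniz's rule and the Cauchy–Schwarz inequality give $\|D^3G\|_1=O(|t|^2)$. Thus replacing $w_t$ by its mean in (3.2), with $\phi=f$, costs $O(|h|^5)$. By Plancherel's theorem, with $\mathcal F$ the unitary Fourier transform,

$$\|f-Pf\|_2^2=\int E\{1-\cos(T\cdot\xi)\}\,|\mathcal Ff(\xi)|^2d\xi+O(|h|^5),$$

where the $T_i$ are independent and triangular on $(-\delta_i,\delta_i)$. Now $ET_i^2=\delta_i^2/6$, $ET_i^4=\delta_i^4/15$ and $1-\cos s=s^2/2-s^4/24+O(s^6)$. Hence $\|f-Pf\|_2^2=\Gamma+O(|h|^5)$, where

$$\Gamma=\sum_i\frac{\delta_i^2}{12}\int(\dot f_i)^2dx-\sum_i\frac{\delta_i^4}{360}\int(\ddot f_{ii})^2dx-\sum_{i<j}\frac{\delta_i^2\delta_j^2}{144}\int\ddot f_{ii}\ddot f_{jj}\,dx.\tag{3.3}$$

For the variance, integrate (2.8) with $K_0$ in place of $K$. By symmetry $\int K_0(x,y)^2dx=v_0/H$, and $\|Pf_*\|_2^2=\|Pf\|_2^2+O(|h|^2)=\|f\|_2^2+O(|h|^2)$.

### 3.2. IMAD and IAB for the ASH.

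Three continuous derivatives suffice again. Let $R\subset B$ be a union of bins. The kernel $K_0$ is invariant almost everywhere under reflection in the centre of a bin. So the proofs of (2.10) and (2.12) apply with bins in place of cells, $v_0$ in place of $v$, and $v_0^{1/2}$ in place of $J$.

On a bin with centre $a$, use (2.4) at $a$ and subtract the Taylor expansion of $f(a+z)$:

$$\mathrm{bias}(a+z)=-\sum_i\dot f_i(a)z_i+\sum_i\ddot f_{ii}(a)\{b_i(a)-\tfrac12z_i^2\}-\sum_{i<j}\ddot f_{ij}(a)z_iz_j+O(|h|^3).$$

If $m_i\ge2$, the factor in braces is positive and has mean $\alpha_i$ over the bin. The means of $|z_i|$ and $|z_iz_j|$ are $\delta_i/4$ and $\delta_i\delta_j/16$. Further, $\dot f_i(a)$ and $\ddot f_{ij}(a)$ differ from the bin means of $\dot f_i$ and $\ddot f_{ij}$ by $O(|h|^2)$ and $O(|h|)$, respectively. The triangle inequality and summation over bins give the bias terms in (b) below. On the leftover part of a general region, use (2.10) and $\mathrm{bias}=O(|h|)$. This proves the following.

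**Theorem 2.** *Let $|h|\le1$, and consider the ASH.*

*(a) If $f$ and its derivatives up to order four are continuous and square integrable, then, with $\Gamma$ as in (3.3),*

$$\mathrm{IMSE}=\frac{v_0}{nH}-\frac1n\int f^2dx+\Gamma+\int\Big(\sum_i\alpha_i\ddot f_{ii}\Big)^2dx+O\Big(|h|^5+\frac{|h|^2}n\Big).$$

*(b) If $f$ has continuous derivatives up to order three and all $m_i\ge2$, then over any union $R\subset B$ of bins,*

$$\begin{aligned}\mathrm{IMAD}+\mathrm{IAB}\le{}&\Big(\frac{2v_0}{\pi nH}\Big)^{1/2}\int_Rf^{1/2}dx+\sum_i\frac{\delta_i}4\int_R|\dot f_i|\,dx+\sum_i\alpha_i\int_R|\ddot f_{ii}|\,dx\\&+\sum_{i<j}\frac{\delta_i\delta_j}{16}\int_R|\ddot f_{ij}|\,dx+O\Big(|h|^3+\frac1{nH}\Big).\end{aligned}$$

*For arbitrary measurable $R\subset B$, add $O(\rho|h|+\rho(nH)^{-1/2})$, with $\rho$ defined by bins instead of cells.*

Substituting $\delta_i=h_i/m_i$ gives the expressions of Hjort's Theorem 2. The condition $m_i\ge2$ does not appear in his statement, but it is used in his derivation (his Section 3.4).

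## 4. Discussion.

### 4.1. The region of integration.

Hjort states his absolute error bounds for bounded regions, while his proofs sum over whole cells or bins. For a fixed box or ball we have $\rho=O(|h|)$. The boundary term in Theorem 1(b) is then $O(|h|^3)$ whenever $nH|h|^4$ stays away from zero, which includes the optimal widths $h_i\propto n^{-1/(d+4)}$. For general widths, however, the bound without a boundary term is false.

To see this, take $d=m=1$ and $R=[0,1]$. Let $f$ be a smooth positive density that equals a constant $p$ near $R$. For small $h$ the bias vanishes on $R$, and (2.8) and Lemma A.2 give

$$\mathrm{IMAD}=\Big(\frac{2p}{\pi nh}\Big)^{1/2}\int_0^1(v-hp)^{1/2}dx+O\Big(\frac1{nh}\Big),\qquad v=1-2u(1-u).$$

As a function of $u$, $v^{1/2}$ is strictly decreasing on $[0,\frac12]$ and has mean $J(1)$ there. Hence $\kappa=\int_0^{1/4}\{v^{1/2}-J(1)\}\,du>0$. For $h=1/(k+\frac14)$, with $k$ an integer, we get $\int_0^1v^{1/2}dx=J(1)+\kappa h$. Also $(v-hp)^{1/2}\ge v^{1/2}-2hp$. Choose $p<\kappa/4$ and $n\sim h^{-4}$. Then IMAD exceeds its leading term by at least a positive multiple of $h^{5/2}$, whereas the remainder in Hjort's Theorems 1 and 3 is $O(h^3)$.

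The ASH behaves similarly. If $f$ is linear with slope $s\neq0$ near $[0,1]$ and $\delta=1/(k+\frac34)$, then $\mathrm{IAB}=|s|(\delta/4+\delta^2/32)$ for small $h$. For fixed $m$ the excess is not $O(h^3)$.

### 4.2. Growing numbers of shifts.

Hjort writes $h_i^5/m_i$ and $h_i^3/m_i$ in his remainders. The divisors are immaterial when the $m_i$ are fixed. We do not claim them for growing $m_i$, and the IMSE formula would then be false.

Indeed, let $d=1$, let $f$ be normal, fix $h$, and let $m,n\to\infty$. By (2.1) the IMSE tends to $\int\{1-E\cos(T\xi)\}^2|\mathcal Ff(\xi)|^2d\xi$, with $T$ triangular on $(-h,h)$. Since $0\le1-E\cos(T\xi)<h^2\xi^2/12$ for $\xi\ne0$, this is strictly less than $\frac1{144}h^4\int(f'')^2$, the limit of the leading terms. Yet $h^5/m+h/n\to0$. Letting $h\to0$ sufficiently slowly gives a counterexample. The remainders in our Theorems 1 and 2 hold uniformly in the $m_i$.

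## Appendix

The first lemma is a form of the Poincaré inequality on a box. It takes the place of the Riemann sum bounds of Freedman and Diaconis (1981) and Hjort (1986).

**Lemma A.1.** *Let $R$ be a union of cells, or a union of bins. Let $w$ be bounded, measurable and periodic, and let $g$ be locally Lipschitz with $g$ and $Dg$ integrable over $R$. Then (2.3) holds.*

**Proof:** Let $C$ be one of the boxes and $g_C$ the mean of $g$ over it. Then

$$\Big|\int_C(w-\bar w)g\Big|=\Big|\int_Cw(g-g_C)\Big|\le\frac{\sup|w|}{\mathrm{vol}(C)}\int_C\int_C|g(x)-g(y)|\,dx\,dy.$$

Pass from $x$ to $y$ one coordinate at a time. The $i$th increment is at most the integral of $|\dot g_i(y_1,\dots,y_{i-1},t,x_{i+1},\dots,x_d)|$ over the $i$th side of $C$. Integrating this over $C\times C$ gives $\mathrm{vol}(C)\,\delta_i\int_C|\dot g_i|$. Sum over $i$ and $C$. ∎

The second lemma is the bounded case of the inequality that Hjort quotes from Devroye and Györfi (1985, p. 90). We prove it by the method of Stein (1972).

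**Lemma A.2.** *Let $W=\xi_1+\dots+\xi_n$ have variance $\sigma^2$, where the $\xi_s$ are independent with mean zero and $|\xi_s|\le\lambda$. Then $\big|E|W|-(2/\pi)^{1/2}\sigma\big|\le\frac32\lambda$.*

**Proof:** The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. Put $c_0=(2/\pi)^{1/2}$ and

$$\psi(x)=\mathrm{sgn}(x)\Big\{1-c_0\int_0^\infty e^{-|x|t-t^2/2}dt\Big\}.$$

The expression in braces vanishes at zero, so $\psi$ is differentiable everywhere, with $\psi'(x)=c_0\int_0^\infty te^{-|x|t-t^2/2}dt$. This derivative is Lipschitz with constant $c_0\int_0^\infty t^2e^{-t^2/2}dt=1$. Moreover,

$$x\psi(x)-\psi'(x)=|x|-c_0\int_0^\infty(|x|+t)e^{-|x|t-t^2/2}dt=|x|-c_0.$$

Write $\sigma_s^2=E\xi_s^2$. Expanding $\psi$ about $W-\xi_s$, which is independent of $\xi_s$, gives

$$|E\xi_s\psi(W)-\sigma_s^2E\psi'(W-\xi_s)|\le\tfrac12E|\xi_s|^3\le\tfrac12\lambda\sigma_s^2.$$

Also $|\psi'(W-\xi_s)-\psi'(W)|\le\lambda$. Summing over $s$ yields $|E\{W\psi(W)-\psi'(W)\}|\le\frac32\lambda$. ∎

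The last lemma serves only to remove integrability conditions. It is applied with $\eta=c|h|^3$. Its first step is an inequality of the kind associated with Glaeser (1963); see Ghisi and Gobbino (2013) for related results on derivatives of roots.

**Lemma A.3.** *Let $f\ge0$ have continuous derivatives up to order three on $\mathbb R^d$. Fix $\eta_0>0$, and put $F=f+\eta$ with $0<\eta\le\eta_0$. Then*

$$\int_B\Big(\frac{|D^2f|}{F^{1/2}}+\frac{|Df|^2}{F^{3/2}}\Big)dx=O(\eta^{-1/6}).$$

**Proof:** At a point of $B$, let primes denote derivatives along a unit vector. By Taylor's formula there is a constant $\mu$, independent of the point, the vector and $\eta$, such that

$$0\le F+tF'+\tfrac12t^2F''+\mu|t|^3\qquad\text{for }|t|\le2F^{1/3}.$$

If $|F'|\ge F^{2/3}$, the choice $t=-2F/F'$ gives $F'^2\le2FF''+8\mu F^{4/3}$. Otherwise $F'^2\le F^{4/3}$, and the choice $t=F^{1/3}$ gives $0\le2FF''+(8+4\mu)F^{4/3}$. In both cases

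$$F'^2\le2F(F''+\gamma F^{1/3}),\qquad\gamma=5+4\mu.$$

Thus the matrix $D^2f+\gamma F^{1/3}I$ is nonnegative definite, and its trace $\tau$ satisfies

$$|Df|^2\le2F\tau,\qquad|D^2f|\le\tau+d\gamma F^{1/3}.$$

The vector field $V=F^{-1/3}Df$ is therefore bounded on $B$, uniformly in $\eta$, and

$$\mathrm{div}\,V=F^{-1/3}\tau-d\gamma-\tfrac13F^{-4/3}|Df|^2\ge\tfrac13F^{-1/3}\tau-d\gamma.$$

The divergence theorem gives $\int_BF^{-1/3}\tau\,dx=O(1)$. Since $F\ge\eta$, the integrand in the lemma is at most $\eta^{-1/6}(3F^{-1/3}\tau+d\gamma)$. ∎
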